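# Fairness in Participatory Budgeting between Equality of Resources and Equality of Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approval-based participatory budgeting, a voter's *share* divides the cost of each funded project by its number of supporters, while *cost satisfaction* does not divide it at all. Dividing by the $\theta$-th power of that number, for $\theta\in[0,1]$, connects the two. We ask how well a single budget allocation can satisfy extended justified share for all $\theta$ at once. With $n$ voters and guarantees that hold up to one project, the optimal worst-case loss is a factor of $\Theta(\sqrt{\log n})$. If the number of projects allowed in this relaxation tends to infinity with $n$, the optimal factor is $(1+o(1))\sqrt{\ln n/(2\pi)}$. Both bounds are attained in polynomial time. For the two endpoints alone, fractions $\alpha$ and $\beta$ can be guaranteed together, up to one project, if and only if $\alpha+\beta\le1$.

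## 1 Introduction

In participatory budgeting (PB), citizens vote on which public projects to fund. To call the result fair, one has to decide what a funded project counts for from the point of view of a voter who approved it. A common answer is its cost, read as a proxy for satisfaction. Maly, Rey, Endriss and Lackner (2023) argue for equality of resources instead. They use the *share* of Lackner, Maly and Rey (2021), which divides the cost among the supporters. Their axiom of *extended justified share* (EJS) is the counterpart of extended justified representation (EJR) for this measure.

The two answers are the ends of a familiar scale. A street light is no less useful when more people walk past it, whereas a fund for school meals is divided among its recipients. A swimming pool lies in between. Borcherding and Deacon (1972) and Bergstrom and Goodman (1973) model this with a *crowding parameter* $\theta$: a good of size $c$ that serves $s$ people provides $c/s^\theta$ to each. Cost satisfaction is the case $\theta=0$, and the share is the case $\theta=1$. Ballots do not tell us which value is appropriate, and voters may disagree about it. So how much is lost by refusing to choose, and asking one allocation to be fair for *every* $\theta$?

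For a fixed $\theta$, the Method of Equal Shares (MES) gives EJR up to one project (Peters, Pierczyński and Skowron, 2021), and even full justified representation up to one project is tractable (Neoh and Teh, 2026). The work closest to ours on using several measures at once is that of Brill et al. (2023). They show that EJR up to one project cannot hold for cost and cardinality satisfaction together. They also show that a version of the weaker axiom of proportional justified representation can hold for a whole class of measures. The measures in that class depend on costs alone, which excludes the share. Maly et al. (2023) leave open whether EJS and EJR admit a meaningful compromise. To our knowledge, the range between the two has not been studied.

We first settle the compromise between the endpoints in terms of multiplicative guarantees: in the worst case, nothing beats splitting the budget in two. Extending this idea to a grid of exponents would lose a factor of order $\log n$, where $n$ is the number of voters. Our main result is that the true loss is of order $\sqrt{\log n}$, for guarantees up to one project. The rule that achieves this runs MES several times, with bell-shaped measures that do not correspond to any exponent. A second rule attains the optimal leading constant $1/\sqrt{2\pi}$ within a factor of $1+\varepsilon$, up to $O(\varepsilon^{-4})$ projects. It also protects groups that are not cohesive.

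**Roadmap.** Section 2 presents the model. Section 3 treats the endpoints and Section 4 the whole range of exponents. Section 5 shows that the loss becomes logarithmic for arbitrary forms of crowding. Two proofs are deferred to the appendix.

## 2 The Model

An *instance* $\langle\mathcal P,c,b\rangle$ consists of a set $\mathcal P$ of $m$ projects, positive integer costs $c(p)$, and a positive integer budget limit $b$. Functions on projects are extended to sets by summation. Each of $n\ge2$ agents submits a ballot $A_i\subseteq\mathcal P$, and we regard this profile as part of the instance. Project $p$ has $n_p\ge1$ supporters. A *budget allocation* is a set $\pi\subseteq\mathcal P$ with $c(\pi)\le b$. A non-empty group $N$ of agents is *$P$-cohesive* if $P\subseteq\bigcap_{i\in N}A_i$ and $c(P)\le|N|\,b/n$.

**Definition 1 ($\theta$-Share).** For $\theta\in[0,1]$, the $\theta$-share of agent $i$ in $P\subseteq\mathcal P$ is
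$$\mathit{share}_\theta(P,i)=\sum_{p\in P\cap A_i}\frac{c(p)}{n_p^{\theta}}.$$

**Example 1.** Take a project of cost 10,000 with 100 supporters. For each of them it counts as 10,000 if $\theta=0$, as 1,000 if $\theta=1/2$, and as 100 if $\theta=1$.

**Definition 2 ($\alpha$-EJS$_\theta$).** Let $\alpha\in[0,1]$ and $k\ge1$. A budget allocation $\pi$ satisfies *$\alpha$-EJS$_\theta$ up to $k$ projects* if, for every $P\subseteq\mathcal P$ and every $P$-cohesive group $N$, there are $i\in N$ and $Q\subseteq\mathcal P$ with $|Q|\le k$ such that
$$\mathit{share}_\theta(\pi\cup Q,i)\ge\alpha\cdot\mathit{share}_\theta(P,i).$$

For $\alpha=k=1$, the case $\theta=1$ is the axiom EJS-1 of Maly et al. (2023). The case $\theta=0$ is EJR up to one project for cost satisfaction, stated with a weak inequality.

We will run MES with arbitrary project values and with only part of the budget.

**Definition 3 (MES).** Given values $v(p)>0$ and an amount $\bar b\ge0$, the rule $\mathrm{MES}(v,\bar b)$ gives every agent $\bar b$ units of money. A project $p$ is *affordable at rate $\tau$* if its cost is covered when each supporter pays the minimum of $\tau v(p)$ and their remaining money. The rule repeatedly selects an unselected project that is affordable at the smallest rate, and charges these payments. It stops when no project is affordable.

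The outcome costs at most $n\bar b$. The next statement is a rescaled form of the analysis of Peters et al. (2021). Baychkov, Brill and Utke (2026) give related guarantees for rules that receive part of the budget. We include a proof in the appendix.

**Proposition 1.** *Let $\pi$ be the outcome of $\mathrm{MES}(v,\bar b)$, let $N$ be a non-empty group, and let $P\subseteq\bigcap_{i\in N}A_i$ with $P\not\subseteq\pi$. Then there are $i\in N$ and $q\in P$ such that, with $d=v(q)/c(q)$,*
$$v\big((\pi\cup\{q\})\cap A_i\big)\ \ge\ d\,\bar b\,|N|+\sum_{p\in P}\max\{0,\ v(p)-d\,c(p)\}.$$

## 3 Share versus Satisfaction

All our lower bounds come from one family of unit-cost instances. In them, a minority of *hub* agents approves very many projects, which dilutes the shares of everyone else.

**Definition 4 (Hub instance).** Take positive integers $n$, $h$ and $K$ with $n\ge2h$, and a set of *types*, that is, of integer pairs $(a,s)$ with $1\le a\le s\le h$. There are $h$ hub agents and $n-h$ regular agents, and $b=nK$. For every type $(a,s)$ and every set $G$ of $a$ regular agents, there are $aK$ projects of cost 1 that are approved by exactly $G$ and the first $s-a$ hub agents.

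**Proposition 2.** *In a hub instance, let $\pi$ satisfy $\alpha$-EJS$_\theta$ up to $k$ projects, and let $x_{a,s}$ be the fraction of $b$ that $\pi$ spends on type $(a,s)$. Then every type $(a^*,s^*)$ satisfies*
$$\sum_{(a,s)}x_{a,s}\,\frac{a}{s^{\theta}}\ \ge\ \Big(1-\frac{2h}{n}\Big)\Big(\alpha\,\frac{a^*}{(s^*)^{\theta}}-\frac kK\Big).$$

*Proof.* Any $a^*$ regular agents are cohesive for their $a^*K$ projects of type $(a^*,s^*)$. A project adds at most 1 to a $\theta$-share, so one of these agents has a $\theta$-share of at least $\alpha a^*K/(s^*)^\theta-k$ in $\pi$. Hence fewer than $a^*\le h$ regular agents fall below this bound, and at least $n-2h$ reach it. The $\theta$-shares of the regular agents are non-negative and sum to $nK\sum x_{a,s}\,a/s^\theta$. ∎

This suffices to determine the trade-off between the endpoints.

**Theorem 3.** *Let $\alpha,\beta\in[0,1]$ and $k\ge1$. Every instance has a budget allocation satisfying both $\alpha$-EJS$_1$ and $\beta$-EJS$_0$ up to $k$ projects if and only if $\alpha+\beta\le1$. This condition is necessary even in the unit-cost setting.*

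*Proof.* Let $\alpha+\beta\le1$. Run MES with $v(p)=c(p)/n_p$ and $\bar b=\alpha b/n$. Consider a $P$-cohesive group $N$ for which $P$ is not entirely selected. As $\bar b|N|\ge\alpha c(P)$, the bound in Proposition 1 is at least
$$\alpha\, d\,c(P)+\alpha\sum_{p\in P}\big(v(p)-d\,c(p)\big)=\alpha\,v(P).$$
So $\alpha$-EJS$_1$ holds up to one project. A separate run with $v=c$ and $\bar b=\beta b/n$ gives $\beta$-EJS$_0$ up to one project. The union of the two outcomes is feasible and has both properties.

Conversely, for $a\ge3$, take the hub instance with $n=a^3$, $h=a^2$, $K=a$, and types $(1,1)$ and $(a,a^2)$. Let $x$ and $y$ be the fractions of the budget spent on these types. Apply Proposition 2 to the first type with $\theta=1$ and to the second with $\theta=0$. This gives
$$x+\frac ya\ge\Big(1-\frac2a\Big)\Big(\alpha-\frac ka\Big),\qquad \frac xa+y\ge\Big(1-\frac2a\Big)\Big(\beta-\frac k{a^2}\Big).$$
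Add the inequalities, use $x+y\le1$, and let $a\to\infty$. ∎

One might hope that fairness at both endpoints implies fairness in between. It does not.

**Example 2.** For $a\ge2$ and even $K$, take the hub instance with $n=a^9$, $h=a^8$, and types $(1,1)$, $(a^3,a^4)$ and $(a^4,a^8)$. Select $K/2$ projects of the first type for each regular agent. Partition the regular agents into blocks of size $a^4$, and select $a^4K/2$ projects of the third type for each block.

For $\theta=1$, no cohesive group can claim more than $K$, and every agent with a non-empty ballot gets at least $K/2$. For $\theta=0$, a group of regular agents can claim at most $a^4K$, and any group at most $a^8K$. Regular agents get at least half of the first amount, and hub agents with non-empty ballots get at least half of the second. So both endpoints are satisfied with fraction $1/2$.

For $\theta=1/2$, however, each regular agent gets $K$, while any $a^3$ of them can claim $aK=n^{1/9}K$.

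## 4 Uniform Justified Share

We therefore impose all exponents explicitly.

**Definition 5 (Uniform $\alpha$-EJS).** A budget allocation satisfies *uniform $\alpha$-EJS up to $k$ projects* if it satisfies $\alpha$-EJS$_\theta$ up to $k$ projects for every $\theta\in[0,1]$. The *price of uniformity* $\rho(n,k)$ is the infimum of $1/\alpha$ over all $\alpha$ for which every instance with $n$ agents has such an allocation.

### 4.1 A Rule Based on MES

A claim under exponent $\theta$ can be served using any measure that, after scaling, lies below the $\theta$-share everywhere and comes close to it on one relevant project. Bell curves are well suited to this, because of the identity
$$e^{-(z-t)^2/2}=C_t\;e^{-\eta z}\,e^{-(z-\eta-t)^2/2},\qquad\text{where } C_t=e^{\eta t+\eta^2/2}.\tag{1}$$
Here $z$ will encode the popularity of a project and $\eta$ the exponent. The curve centred at $t$ serves all pairs with $z-\eta$ close to $t$. The resulting square-root saving is of the same kind as in Dudley's (1974) approximation of convex bodies by polytopes.

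**Theorem 4.** *Let $r$ be a positive integer with $r^2\ge\ln n$. A budget allocation satisfying uniform $\frac1{2r+1}$-EJS up to one project can be computed in time polynomial in $r$ and the input size. The additional project can be taken from the group's own set $P$.*

*Proof.* Let $z_p=(\ln n_p)/r\in[0,r]$. For each of the $r$ centres $t\in\{-r+1,-r+3,\dots,r-1\}$, choose rational values with
$$\tfrac56\,c(p)\,e^{-(z_p-t)^2/2}\le v_t(p)\le c(p)\,e^{-(z_p-t)^2/2}.$$
Polynomially many bits suffice for this. Let $\pi$ be the union of the outcomes of the $r$ separate runs $\mathrm{MES}(v_t,\,b/(rn))$. Then $c(\pi)\le b$.

Fix $\theta$, and put $\eta=\theta r$ and $\mu(p)=c(p)/n_p^\theta=c(p)e^{-\eta z_p}$. Let $N$ be $P$-cohesive, where we may assume $P\not\subseteq\pi$. Choose $q\in P\setminus\pi$ maximising $\mu(q)/c(q)$. As $z_q-\eta\in[-r,r]$, some centre $t$ satisfies $|z_q-\eta-t|\le1$. By (1), and since $\frac56e^{-1/2}>\frac12$,
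$$v_t(p)\le C_t\,\mu(p)\ \text{ for all }p\in\mathcal P,\qquad v_t(q)\ge \tfrac12C_t\,\mu(q).\tag{2}$$
Apply Proposition 1 to run $t$, the group $N$, and the set $\{q\}$. Together with (2), it yields an agent $i\in N$ with
$$\mathit{share}_\theta(\pi\cup\{q\},i)\ \ge\ \frac{b|N|}{rn}\cdot\frac{\mu(q)}{2c(q)}\ \ge\ \frac{c(P)}{2r}\cdot\frac{\mu(q)}{c(q)}\ \ge\ \frac{\mu(P\setminus\pi)}{2r}.$$
The left-hand side is also at least $\mu(P\cap\pi)$. It is therefore at least $\mu(P)/(2r+1)$, and $\mu(P)=\mathit{share}_\theta(P,i)$. ∎

For instance, four runs of MES give $\alpha=1/9$ in every election with at most eight million voters.

### 4.2 A Lower Bound

No rule can make the loss independent of $n$, however many additional projects we allow.

**Theorem 5.** *We have $\rho(n,k)\ge\sqrt{\ln n/(2\pi)}-o(1)$ as $n\to\infty$, even in the unit-cost setting. The error term does not depend on $k$.*

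*Proof.* Let $n$ be large, $h=\lfloor n/\ln n\rfloor$ and $L=\ln h$. For $s=1,\dots,h$, put
$$g(s)=\exp\Big(\ln s-\frac{(\ln s)^2}{2L}\Big),$$
so that $\sqrt s\le g(s)\le s$. Take the hub instance with types $(\lfloor g(s)\rfloor,s)$. Suppose that $\pi$ satisfies uniform $\alpha$-EJS up to $k$ projects, and let $x_s$ be the fraction of the budget that it spends on the type with $s$ supporters.

Let $y\in[2\ln L,\,L]$ and $\theta=1-y/L$. Completing the square gives
$$g(s)\,s^{-\theta}=e^{y^2/(2L)}\,e^{-(\ln s-y)^2/(2L)}.$$
For $s^*=\lfloor e^y\rfloor\le h$ we have $|\ln s^*-y|\le1$ and $g(s^*)\ge\sqrt{s^*}\ge L/2$. Hence
$$\lfloor g(s^*)\rfloor\,(s^*)^{-\theta}\ge(1-3/L)\,e^{y^2/(2L)}.$$
Apply Proposition 2 to this type and divide by $e^{y^2/(2L)}\ge1$:
$$\sum_s x_s\,e^{-(\ln s-y)^2/(2L)}\ \ge\ \Big(1-\frac{2h}n\Big)\Big(\alpha\Big(1-\frac3L\Big)-\frac kK\Big).$$
Now integrate over $y\in[2\ln L,\,L]$. Each exponential integrates to at most $\sqrt{2\pi L}$, and $\sum_sx_s\le1$. Thus
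$$\sqrt{2\pi L}\ \ge\ (L-2\ln L)\Big(1-\frac{2h}n\Big)\Big(\alpha\Big(1-\frac3L\Big)-\frac kK\Big).$$
If $\alpha$ can be guaranteed for $n$ agents, this holds for all $K$. Letting $K\to\infty$ gives
$$\frac1\alpha\ge\sqrt{\frac L{2\pi}}\,\Big(1-O\Big(\frac{\ln L}{L}\Big)\Big).$$
The claim follows, as $L=\ln n-O(\ln\ln n)$. ∎

### 4.3 The Optimal Constant

The constant in Theorem 5 cannot be improved. It can even be matched for groups that are not cohesive, with one agent witnessing the guarantee for all exponents.

**Theorem 6.** *Let $\varepsilon\in(0,1]$ and $k=\lceil20/\varepsilon\rceil^4$. In time polynomial in $1/\varepsilon$ and the input size, one can compute a budget allocation $\pi$ with the following property. For every non-empty group $N$ and every $P\subseteq\mathcal P$ with $c(P)\le|N|\,b/n$, there is an agent $i\in N$ such that, for every $\theta\in[0,1]$, some set $Q$ of at most $k$ projects satisfies*
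$$\mathit{share}_\theta(P,i)\ \le\ (1+\varepsilon)\Big(2+\sqrt{\frac{\ln n}{2\pi}}\Big)\cdot\mathit{share}_\theta(\pi\cup Q,i).$$

Thus $\pi$ lies in an approximate core, even if every agent uses a different exponent. The exact core can already be empty for $\theta=1$ (Maly, 2023). In contrast to Theorem 4, the set $Q$ need not be contained in $P$.

The proof is in the appendix. It uses a continuum of bell curves and, in place of MES, a local search on smoothed Nash welfare in the style of Fain, Munagala and Shah (2018). The Cauchy–Schwarz inequality then lets all the curves contribute to a claim together.

Theorems 4, 5 and 6 answer our question.

**Corollary 7.** *For every $k\ge1$ we have $\rho(n,k)=\Theta(\sqrt{\log n})$. If $k=k(n)\to\infty$, then*
$$\rho(n,k)=(1+o(1))\sqrt{\frac{\ln n}{2\pi}}.$$
*If $k\ge(\ln n)^2$, then $\rho(n,k)=\sqrt{\ln n/(2\pi)}+O(1)$.*

*Proof.* Theorem 5 gives the lower bounds. For the upper bounds, use Theorem 4 with $r=\lceil\sqrt{\log_2n}\,\rceil$ and, once $k\ge20^4$, Theorem 6 with $\varepsilon=20/\lfloor k^{1/4}\rfloor$. ∎

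## 5 Beyond Power Laws

The square root depends on the form of the crowding. Call $f:\{1,2,\dots\}\to(0,1]$ a *crowding function* if $f(s)$ is non-increasing and $s f(s)$ is non-decreasing. Replacing $n_p^{-\theta}$ by $f(n_p)$ in Definitions 1 and 2 gives the axiom $\alpha$-EJS$_f$.

**Proposition 8.** *For every $k\ge1$, the best $\alpha$ for which $\alpha$-EJS$_f$ up to $k$ projects can be guaranteed for all crowding functions $f$ at once is $\Theta(1/\log n)$.*

*Proof.* For integers $t\ge0$, consider the crowding functions $f_t(s)=\min\{1,2^t/s\}$.

For the guarantee, follow the proof of Theorem 4 with $r=\lfloor\log_2n\rfloor+1$ runs and values $v_t(p)=c(p)f_t(n_p)$, for $0\le t<r$. Given $f$ and $q$, choose $t$ with $2^t\le n_q<2^{t+1}$. We have $f(s)\ge f(2^t)f_t(s)$ for all $s$, as well as $f(n_q)\le f(2^t)$ and $f_t(n_q)\ge1/2$. So (2) holds for $\mu(p)=c(p)f(n_p)$ and $C_t=1/f(2^t)$, and we obtain $\alpha=1/(2r+1)$.

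For the converse, note that the proof of Proposition 2 also works with $f(s)$ in place of $s^{-\theta}$. Take $h=\lfloor n/4\rfloor$ and the types $(2^j,4^j)$ for $0\le j\le J=\lfloor\log_4h\rfloor$. Let $x_j$ be the corresponding fractions of the budget. For large $K$, the function $f_{2t}$ and the type $(2^t,4^t)$ give
$$\sum_jx_j\,2^{-|j-t|}\ge\tfrac12(\alpha-k/K).$$
Summing over $t=0,\dots,J$ and letting $K\to\infty$ yields $3\ge(J+1)\alpha/2$. ∎

## 6 Conclusion

For cohesive groups, and up to one project, we have determined the worst-case price of not committing to a measure of fairness. It is a factor of 2 for share and cost satisfaction together, $\Theta(\sqrt{\log n})$ for all exponents between them, and $\Theta(\log n)$ for all crowding functions.

Two questions remain. First, the number of additional projects in Theorem 6 is independent of $n$, but far too large for practice. We do not know the leading constant for $k=1$. Second, our hub instances have very many projects and very long ballots. It would be useful to know the price of uniformity for ballots of bounded length, and to measure it on real elections.

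## A Full Proofs

### A.1 Proof of Proposition 1

Call $v(p)/c(p)$ the *density* of $p$. At any moment of the run, the *target* is a densest unselected project of $P$. Consider the first moment at which some $i\in N$ holds less than $c(q)/|N|$, where $q$ is the current target. Such a moment exists, because the target is not affordable when the rule stops. Let $W\subseteq\pi$ be the set selected by then, and let $d$ be the density of $q$. The set $P_1$ of projects in $P$ with density above $d$ is contained in $W$.

In every earlier round, $N$ could pay for the target $q'$ of that round in equal parts. The rate in that round was therefore at most $c(q')/(|N|v(q'))$, which is at most $1/(d|N|)$. If the project $p$ selected in that round lay in $P_1$, then $q'$ was at least as dense as $p$, so agent $i$ paid at most $c(p)/|N|$. Adding up the payments of $i$ gives
$$\bar b-\frac{c(q)}{|N|}\ <\ \frac{c(P_1)}{|N|}+\frac{v(W\cap A_i)-v(P_1)}{d\,|N|}.$$
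Multiplying by $d|N|$, we get
$$v(W\cap A_i)+v(q)>d\,\bar b\,|N|+v(P_1)-d\,c(P_1).$$
As $q\in A_i\setminus W$, the statement follows. ∎

### A.2 Proof of Theorem 6

Let $j=\lceil20/\varepsilon\rceil$ and $\delta=1/j\le1/20$, so that $k=j^4$. Put $\ell=\sqrt{\ln n}$ and $z_p=(\ln n_p)/\ell\in[0,\ell]$. Let $\varphi$ be the standard normal density, and let $H(y)=\int_y^\infty\varphi(u)\,du$.

Let $T$ consist of the interval $[-\ell,\ell]$ and two further points $+$ and $-$. Let $\omega$ be the measure on $T$ with density $1/(2\sqrt{2\pi})$ on the interval and mass $1/2$ on each of the two points. Its total mass is
$$\Gamma=1+\frac{\ell}{\sqrt{2\pi}}.$$
The same quantity appears in universal coding, as the normalising constant of Shtarkov (1987) for unit-variance normal distributions with means in an interval of length $\ell$. We do not use this connection.

For every project $p$, define
$$w_t(p)=c(p)\,e^{-(z_p-t)^2/2}\quad(t\in[-\ell,\ell]),$$
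$$w_+(p)=c(p)\,H(\ell-z_p),\qquad w_-(p)=c(p)\,e^{-\ell z_p}H(z_p).$$
These values do not depend on $\theta$. The first claim relates them to every $\theta$-share.

**Claim 1.** *Let $\theta\in[0,1]$ and $\mu(p)=c(p)/n_p^\theta$. There is a positive function $\lambda$ on $T$ such that $f_t(p)=\lambda(t)w_t(p)$ has the following properties for every project $p$.*

*(a) We have $\int_Tf_t(p)\,d\omega\le\mu(p)$, and $f_t(p)\le2\mu(p)$ for all $t\in T$.*

*(b) There is a set $E_p\subseteq T$ with $\omega(E_p)\le1/\delta$ and $\int_{E_p}\sqrt{f_t(p)}\,d\omega\ge(1-\delta)\sqrt{\mu(p)}$.*

*Proof.* The function $R(y)=e^{y^2/2}H(y)=\int_0^\infty\varphi(u)e^{-uy}\,du$ is decreasing, and it is log-convex by Hölder's inequality. For $x,y\ge0$ we thus have
$$R\Big(\frac{x+y}{\sqrt2}\Big)^2\le R\Big(\frac{x+y}2\Big)^2\le R(x)R(y)\le R(0)R(x+y).$$
Multiply by $e^{-(x+y)^2/2}$ and use $R(0)=1/2$. Writing $G(x,y)=H(x)H(y)e^{-xy}$, we obtain
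$$H\Big(\frac{x+y}{\sqrt2}\Big)^2\le G(x,y)\le\frac12H(x+y).\tag{3}$$

Let $\eta=\theta\ell$, so that $\mu(p)=c(p)e^{-\eta z_p}$. Set $\lambda(t)=2/C_t$ on the interval, with $C_t$ as in (1). Set $\lambda(+)=4e^{-\eta\ell}H(\eta)$ and $\lambda(-)=4H(\ell-\eta)$. Fix $p$, and write $z=z_p$ and $t_0=z-\eta\in[-\ell,\ell]$. Then
$$\frac{f_t(p)}{\mu(p)}=2e^{-(t-t_0)^2/2},\qquad\frac{f_+(p)}{\mu(p)}=4G(\ell-z,\eta),\qquad\frac{f_-(p)}{\mu(p)}=4G(z,\ell-\eta).$$
In each of the last two expressions, the arguments of $G$ sum to the distance $d_\pm$ from $t_0$ to $\pm\ell$.

For (a), the interval contributes $\int_{-\ell}^{\ell}\varphi(t-t_0)\,dt=1-H(d_+)-H(d_-)$ to the integral of $f_t(p)/\mu(p)$. By (3), the two points contribute at most $H(d_+)$ and $H(d_-)$. The pointwise bound follows from the formulas above, as $G\le1/4$.

For (b), integrate $\sqrt{f_t(p)/\mu(p)}$ against $\omega$. On the interval, this amounts to integrating the normal density with mean $t_0$ and variance 2, which gives $1-H(d_+/\sqrt2)-H(d_-/\sqrt2)$. By (3), the two points contribute at least the missing terms. So the integral over $T$ is at least 1.

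Obtain $E_p$ from $T$ by deleting all points of the interval with $|t-t_0|>2\sqrt{\ln(1/\delta)}$. This lowers the integral by at most $2H\big(\sqrt{2\ln(1/\delta)}\big)\le\delta$. Finally, $\omega(E_p)\le1+\sqrt{\ln(1/\delta)}\le1/\delta$. ∎

We now define the rule. If a group contains an agent $i$ with $|A_i|<j$, then $Q=A_i$ proves the theorem for that group. We ignore such agents and groups from now on. For every other agent $i$, let $\tau_{i,t}$ be the $j$-th largest of the values $w_t(p)$ with $p\in A_i$. Define
$$u_{i,t}(P)=\sum_{p\in P\cap A_i}\min\Big\{1,\frac{w_t(p)}{\tau_{i,t}}\Big\},\qquad F(P)=\sum_i\int_T\ln\big(1+u_{i,t}(P)\big)\,d\omega .$$
In the next proof, the two estimates on logarithms are those of Fain et al. (2018). Selecting very cheap projects in advance follows Munagala et al. (2022).

**Claim 2.** *In time polynomial in $j$ and the input size, one can compute a budget allocation $\pi$ such that, whenever $N$ is non-empty and $c(P)\le|N|\,b/n$, some $i\in N$ satisfies*
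$$\int_T\frac{u_{i,t}(P\setminus\pi)}{2+u_{i,t}(\pi)}\,d\omega\ \le\ (1+4\delta)\,\Gamma.\tag{4}$$

*Proof.* Put $\gamma=\Gamma n/((1-\delta)^2b)$ and $\xi=\delta^2n/m$, and consider the objective $F(\pi)-\gamma\,c(\pi)$. Start from the set $\pi_0$ of all projects of cost at most $\delta b/m$. A *move* adds or removes one project outside $\pi_0$, regardless of the budget limit. Estimate the gain of each move to within $\xi/4$, and make a move as long as some estimate exceeds $\xi/2$.

Every move made gains at least $\xi/4$, and the total gain is at most $n\Gamma\ln(1+m)$. So there are polynomially many moves. On $[-\ell,\ell]$, the functions $\ln w_t(p)$ and $\ln\tau_{i,t}$ are $2\ell$-Lipschitz in $t$, so the integrands in $F$ are $4\ell$-Lipschitz. Riemann sums with polynomially many terms therefore provide the estimates.

At the end, no move involving a project $p\notin\pi_0$ gains more than $\xi\le\delta\gamma\,c(p)$. Hence
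$$F(\pi)-F(\pi\setminus\{p\})\ge(1-\delta)\gamma\,c(p)\quad\text{for }p\in\pi\setminus\pi_0,\tag{5}$$
$$F(\pi\cup\{p\})-F(\pi)\le(1+\delta)\gamma\,c(p)\quad\text{for }p\notin\pi.\tag{6}$$

For $0<x\le\min\{1,u\}$ we have $\ln(1+u)-\ln(1+u-x)\le x/u$. So the left-hand sides of (5) sum to at most $n\Gamma$, which gives $c(\pi\setminus\pi_0)\le(1-\delta)b$. As $c(\pi_0)\le\delta b$, the set $\pi$ is feasible.

For $0\le x\le1$ we have $\ln(1+u+x)-\ln(1+u)\ge x/(2+u)$. Summing (6) over $P\setminus\pi$ thus shows that the left-hand sides of (4), summed over $i\in N$, are at most
$$(1+\delta)\gamma\,c(P)\le|N|\,\Gamma\,\frac{1+\delta}{(1-\delta)^2}\le|N|\,(1+4\delta)\,\Gamma.$$
Some $i\in N$ therefore satisfies (4). ∎

Let $\pi$ be this allocation. Given $N$ and $P$, take an agent $i\in N$ satisfying (4). This choice does not depend on $\theta$. Now fix $\theta$, and take $\mu$, $\lambda$ and $f_t$ from Claim 1.

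Let $Q$ consist of the $k$ projects in $A_i\setminus\pi$ with the largest $\mu$, or of all of them if there are fewer. Put
$$B=(\pi\cap A_i)\cup Q,\qquad Y=\mu(B)=\mathit{share}_\theta(\pi\cup Q,i)>0,\qquad S=(P\cap A_i)\setminus B.$$
Every $p\in A_i\setminus B$ has $\mu(p)\le Y/k$. By Claim 1(a),
$$f_t(p)\le2\delta^4Y\qquad\text{for all }p\in A_i\setminus B\text{ and }t\in T.\tag{7}$$

We scale the numerator and the denominator in (4) by $\sigma_t=\lambda(t)\tau_{i,t}$, the $j$-th largest value of $f_t$ on $A_i$. If the $j$ largest values all come from $B$, then $\sigma_t\le\delta f_t(B)$. Otherwise, $\sigma_t\le2\delta^4Y$ by (7). In both cases,
$$\sigma_t\big(2+u_{i,t}(\pi)\big)\le2\sigma_t+f_t(B)\le D_t,\qquad\text{where }D_t=(1+2\delta)f_t(B)+\delta^2Y.$$
Fewer than $j$ projects of $A_i$ have $f_t(p)>\sigma_t$. Using (7) again,
$$\sigma_t\,u_{i,t}(P\setminus\pi)\ge\sum_{p\in S}\min\{\sigma_t,f_t(p)\}\ge f_t(S)-2\delta^3Y.$$
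Since $D_t\ge\delta^2Y$, the integrand in (4) is at least $f_t(S)/D_t-2\delta$. Therefore
$$\int_T\frac{f_t(S)}{D_t}\,d\omega\le(1+6\delta)\,\Gamma.\tag{8}$$

For $p\in S$, Claim 1 gives $\int_{E_p}D_t\,d\omega\le(1+2\delta)Y+\delta Y$. By Claim 1(b) and the Cauchy–Schwarz inequality,
$$(1-\delta)^2\mu(p)\le\Big(\int_{E_p}\sqrt{f_t(p)}\,d\omega\Big)^2\le(1+3\delta)\,Y\int_T\frac{f_t(p)}{D_t}\,d\omega.$$
Summing over $p\in S$, and using (8) and $\delta\le1/20$, we get
$$\mu(S)\le\frac{(1+3\delta)(1+6\delta)}{(1-\delta)^2}\,\Gamma\,Y\le(1+14\delta)\,\Gamma\,Y.$$
Finally, $14\delta\le\varepsilon$, so
$$\mathit{share}_\theta(P,i)\le\mu(S)+Y\le(1+\varepsilon)(1+\Gamma)\,Y.$$
As $1+\Gamma=2+\sqrt{\ln n/(2\pi)}$, this proves the theorem. ∎
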